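# A SIEVE ALGORITHM FOR ROBUST STATIONARY POINTS ON THE UNIT SIMPLEX, AND THE REGULARITY THAT CONVERGENCE REQUIRES

Claude

*Autonomous unpublished manuscript*

**Abstract** For any prescribed modulus of continuity $\omega$ we give an algorithm that uses only values of a function $f:S^{n-1}\to R^n$. If $f$ has modulus $O(\omega)$ or is Hölder continuous, then every cluster point of the generated sequence is a robust stationary point of $f$. No constant or exponent has to be known. If $f$ is continuous and subanalytic, the whole sequence converges to one robust stationary point. For $n\ge3$ we prove matching negative results, also for randomized methods. A single method based on function values has only robust cluster points for all functions with moduli in a given family if and only if one modulus dominates the family up to constant factors. No such method exists for all differentiable functions, and none converges to a robust stationary point for all $C^\infty$ functions. We also show that Yang's simplicial algorithm, for which robust cluster points were asserted for all continuous functions, can converge to a non-robust point of a quadratic function. Our algorithm searches an entire triangulation, and no rate of convergence is claimed.

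**Keywords:** Robust stationary point, variational inequality, piecewise linear approximation, modulus of continuity, subanalytic function.

## 1 Introduction

Write
$$S=S^{n-1}=\{x\in R^n_+\mid x_1+\dots+x_n=1\}$$
and let $f:S\to R^n$ be continuous. A point $x^*\in S$ is stationary for $f$ if it maximizes $x^Tf(x^*)$ over $x\in S$. Equivalently, $x^*_k=0$ whenever $f_k(x^*)$ is not a largest component of $f(x^*)$. The simplicial methods of Scarf [15] and van der Laan and Talman [11] need only values of $f$. As their grids are refined, they produce sequences all of whose cluster points are stationary.

Yang [18] carried Myerson's proper equilibrium [14] over to this setting under the name robust stationary point. He proved that every continuous function has one, and he designed a pivoting algorithm on a special triangulation of the interior of $S$. His main convergence result [18, Corollary 4.4] asserts that all cluster points of the generated sequence are robust, for every continuous $f$. Van der Laan, Talman and Yang [12] extended the concept and the simplicial approach to polytopes. Dang, Meng and Talman [5] and Meng [13] gave smooth path-following methods for refined stationary points of polynomial mappings. For finite games, see Yamamoto [17], Hansen and Lund [7] and Zhang et al. [19].

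Yang's algorithm computes $\theta$-robust points of a piecewise linear approximation of $f$, with $\theta\to0$. Such points need not be close to $\theta$-robust points of $f$ itself, and we show that Corollary 4.4 of [18] is false already for a quadratic function on $S^2$. For games, the passage from approximate to exact solutions is made by real algebraic geometry [6, 7]. We know of no earlier method that is proved to approach the robust stationary points of every Lipschitz function, or even of every $C^\infty$ function.

In this paper we give such a method and determine how far it can be extended. Fix a modulus of continuity $\omega$, which may tend to zero arbitrarily slowly. The algorithm has the following properties (Theorem 4.2).

1. For every continuous $f$, all cluster points are stationary.
2. If $f$ has modulus $O(\omega)$ or is Hölder continuous, all cluster points are robust.
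3. If $f$ is continuous and subanalytic, for instance polynomial or real analytic, the sequence converges to a single robust stationary point.

No nondegeneracy assumption is made. For $n\ge3$, the second property is the best possible among classes defined by moduli of continuity, for any method that uses function values (Corollary 5.4). In the third, "subanalytic" cannot be replaced by "$C^\infty$" (Theorem 5.5). The algorithm inspects a whole triangulation instead of following a path, and all these statements concern the limit only.

The algorithm goes through a fixed list of cubes and discards each cube that can be spared at all sufficiently small values of $\theta$. This greedy rule is adapted from the proof of the low basis theorem of Jockusch and Soare [10], in the uniform version of Brattka, de Brecht and Pauly [3]. Bienvenu et al. [1] apply that theorem to limits of sequences of sets, and Brattka, Gherardi and Marcone [4] characterize the cluster sets of computable sequences. We need no computability theory below. Our negative results are adversary arguments, as are the lower bounds of Hirsch, Papadimitriou and Vavasis [9] for fixed points.

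Section 2 introduces the sets of approximate solutions. Section 3 studies the sieve for exact data, and Section 4 turns it into an algorithm. Section 5 contains the negative results. Section 6 gives the quadratic example and shows how pivoting can be repaired for subanalytic functions.

## 2 The sets of approximate robust stationary points

We use the maximum norm on $R^n$ and the corresponding supremum norm for functions. The $i$-th unit vector is $e(i)$. A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,1]$ with $\omega(0)=0$ and $\omega(r)>0$ for $r>0$. We write $f\in C_\omega$ if, for some constant $C$,
$$\|f(x)-f(y)\|\le C\omega(\|x-y\|)\qquad\text{for all }x,y\in S.$$
Every continuous function on $S$ belongs to some $C_\omega$, and every $C_\omega$ contains the Lipschitz functions.

**Definition 2.1** (Yang [18]) *Let $\theta>0$. A point $x\in S$ is $\theta$-robust for $f$ if all its coordinates are positive and $f_k(x)<f_l(x)$ implies $x_k\le\theta x_l$. The set $R(f)$ of robust stationary points consists of the limits of sequences of $\theta$-robust points with $\theta\to0$.*

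Every robust stationary point is stationary. A $\theta$-robust point is also $\theta'$-robust for $\theta'\ge\theta$. If $x\notin R(f)$, then there are a neighborhood $V$ of $x$ and a $\theta\in(0,1)$ such that $V$ contains no $\theta$-robust point.

We use the following existence result, which is established in the proof of [18, Theorem 2.4] by the Kakutani argument of [14]. *For continuous $g:S\to R^n$ and $0<\theta<1$, there is a $\theta$-robust point of $g$ whose coordinates are all at least $\theta^n/n$.*

For $j=1,2,\dots$ put
$$\theta_j=2^{-j},\qquad \beta_j=\theta_j^{\,jn}/n.$$
Thus $\beta_j$ tends to zero faster than any fixed power of $\theta_j$.

**Definition 2.2** *For continuous $g:S\to R^n$ and $\tau\ge0$, let $K_j(g,\tau)$ be the set of $x\in S$ such that $x_i\ge\beta_j$ for all $i$, and for all $k,l$,*
$$g_l(x)-g_k(x)\le\tau\quad\text{or}\quad x_k\le\theta_jx_l.$$

We abbreviate $K_j(f,0)$ to $K_j$. Its points are $\theta_j$-robust for $f$.

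**Lemma 2.3** *The sets $K_j(g,\tau)$ are nonempty and compact, and they decrease to $K_j(g,0)$ as $\tau$ decreases to zero. For continuous $g,g'$,*
$$K_j(g,\tau)\subseteq K_j(g',\tau+2\|g-g'\|).\tag{2.1}$$

Proof: The defining conditions are closed. The existence result gives a point of $K_j(g,0)$, because $\beta_j\le\theta_j^n/n$. If $x_k>\theta_jx_l$ and $x\in K_j(g,\tau)$ for all $\tau>0$, then $g_l(x)\le g_k(x)$. This identifies the intersection. Finally, (2.1) follows from $g'_l-g'_k\le g_l-g_k+2\|g-g'\|$. □

A function is *subanalytic* if its graph is a subanalytic set. Semialgebraic functions and functions that are real analytic near $S$ are examples. We use two standard facts (Hironaka [8], Bierstone and Milman [2]).

- *Curve selection.* If $w$ lies in the closure of a subanalytic set $W$, there is a real analytic curve $\gamma$ on $(-1,1)$ with $\gamma(0)=w$ and $\gamma(u)\in W$ for $u>0$.
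- *The Łojasiewicz inequality.* If $u,v$ are continuous subanalytic real functions on a compact subanalytic set and $u^{-1}(0)\subseteq v^{-1}(0)$, then $|u|\ge c|v|^q$ for some $c,q>0$.

Applying the second fact to $\|x-y\|$ and $\|f(x)-f(y)\|$ on $S\times S$ shows that a continuous subanalytic $f$ is Hölder continuous.

**Lemma 2.4** *If $f$ is continuous and subanalytic and $x^*\in R(f)$, then $\operatorname{dist}(x^*,K_j)\le1/j$ for all large $j$.*

Proof: Let $W$ be the set of pairs $(\theta,x)$ such that $0<\theta<1$ and $x$ is $\theta$-robust. It is the projection of a bounded set, obtained by imposing semialgebraic conditions on $(0,1)\times\operatorname{graph}f$. Hence it is subanalytic. Its closure contains $(0,x^*)$, so curve selection gives an analytic curve $(\theta(u),x(u))$ starting there.

Each $x_i(u)$ is analytic and is positive for $u>0$. Hence there are $C,q>0$ such that, for small $u>0$,
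$$\theta(u)\le Cu,\qquad \|x(u)-x^*\|\le Cu,\qquad \min_ix_i(u)\ge u^q.$$
Take $u=\theta_j^2$. For large $j$ we have $Cu\le\theta_j\le1/j$ and $u^q\ge\beta_j$. So $x(u)$ lies in $K_j$ and is within $1/j$ of $x^*$. □

## 3 The sieve of the unit simplex

Fix a sequence $(c_i,\rho_i)$, $i=1,2,\dots$, in which every pair of a rational vector in $R^n$ and a positive rational number occurs infinitely often. Define the open cubes
$$B_i=\{x\mid\|x-c_i\|<\rho_i\},\qquad B_{i,j}=\{x\mid\|x-c_i\|<\rho_i-1/j\}.$$
The second cube may be empty. Throughout this section $f$ is continuous.

**Definition 3.1** *The indices $i=1,2,\dots$ are accepted or rejected in turn. Let $U_{i,j}$ be the union of the cubes $B_{\nu,j}$ over all accepted $\nu<i$. The index $i$ is accepted if*
$$K_j\not\subseteq U_{i,j}\cup B_{i,j}\qquad\text{for every }j\ge i.\tag{3.1}$$
*The residue $T$ is the set of points of $S$ that lie in no $B_i$ with $i$ accepted.*

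We call this the *exact sieve*. Since every $K_j$ is nonempty, induction on $i$ gives
$$K_j\not\subseteq U_{i,j}\qquad\text{for every }j\ge i.\tag{3.2}$$

**Lemma 3.2** *The residue $T$ is contained in $R(f)$.*

Proof: Let $x\in S\setminus R(f)$. Choose a neighborhood $V$ of $x$ and $\theta>0$ such that $V$ contains no $\theta$-robust point. Every cube is listed infinitely often, so there is an $i$ with $x\in B_i$, $B_i\cap S\subseteq V$ and $\theta_i\le\theta$. For $j\ge i$ the set $K_j$ misses $B_i$. Hence (3.2) implies (3.1), so $i$ is accepted and $x\notin T$. □

The next lemma is the reason for the margin $1/j$ in $B_{i,j}$.

**Lemma 3.3** *If $f$ is also subanalytic, then $T$ has at most one point.*

Proof: Suppose $x,x'\in T$ are distinct. By Lemmas 3.2 and 2.4, there is an $N$ such that for each $j\ge N$ some $y^j\in K_j$ satisfies $\|y^j-x'\|\le1/j$. Choose $i\ge N$ with $x\in B_i$ and $x'\notin B_i$.

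The point $x'$ lies outside $B_i$ and outside every accepted cube $B_\nu$. By the triangle inequality, $y^j\notin U_{i,j}\cup B_{i,j}$ for all $j\ge i$. So $i$ is accepted, which contradicts $x\in T$. □

## 4 The algorithm

The exact sieve refers to infinitely many unknown sets. The algorithm replaces them by finitely many piecewise linear ones, and it starts afresh at each stage.

Given a modulus $\omega$, choose numbers $0<h_s\le2^{-s}$ with $s\,\omega(h_s)\to0$. Stage $s=1,2,\dots$ is as follows.

**Step 1.** Evaluate $f$ at the vertices of a finite triangulation of $S$ with mesh at most $h_s$. Let $\bar f_s$ be the piecewise linear interpolant.

**Step 2.** Put $C_j=K_j(\bar f_s,1/s)$ for $j=1,\dots,s$.

**Step 3.** For $i=1,\dots,s$ in turn, test whether $C_j\setminus B_{i,j}\ne\emptyset$ for all $j=i,\dots,s$. If so, accept $i$ and replace $C_j$ by $C_j\setminus B_{i,j}$ for these $j$. Otherwise reject $i$ and change nothing.

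**Step 4.** Output the lexicographically smallest point $x^s$ of $C_s$.

The sets $C_j$ are initially nonempty by Lemma 2.3, and Step 3 keeps them nonempty. On each simplex of the triangulation, Definition 2.2 describes a finite union of polytopes. Removing an open cube preserves this form. Each stage therefore takes finitely many function evaluations and linear programs.

Let $\varepsilon_s=\|f-\bar f_s\|$. The condition needed for robustness is
$$2\varepsilon_s\le1/s\qquad\text{for all large }s.\tag{4.1}$$

**Lemma 4.1** *Suppose $f$ is continuous and (4.1) holds. For each $i$, the decision on $i$ at stage $s$ agrees with that of the exact sieve for all large $s$. Every cluster point of $(x^s)$ lies in $T$.*

Proof: By (2.1) and (4.1), for all large $s$ and simultaneously for all $j$,
$$K_j\subseteq K_j(\bar f_s,1/s)\subseteq K_j(f,2/s).\tag{4.2}$$
We use induction on $i$. For large $s$ all decisions before $i$ agree with the exact ones. So when $i$ is tested,
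$$C_j=K_j(\bar f_s,1/s)\setminus U_{i,j}\qquad(i\le j\le s).$$

If the exact sieve accepts $i$, then (3.1) and the first inclusion in (4.2) show that stage $s$ accepts it.

If the exact sieve rejects $i$, then for some fixed $j\ge i$ the open set $U_{i,j}\cup B_{i,j}$ contains $K_j$. The compact sets $K_j(f,2/s)$ decrease to $K_j$, so they eventually lie in this open set. By the second inclusion in (4.2), stage $s$ rejects $i$ for all large $s\ge j$.

Finally, let $i$ be accepted by the exact sieve. For large $s$ we have $x^s\notin B_{i,s}$, that is, $\|x^s-c_i\|\ge\rho_i-1/s$. So no cluster point lies in $B_i$. □

**Theorem 4.2** *Let $f:S\to R^n$ be continuous, and let $(x^s)$ be generated by the algorithm for the modulus $\omega$.*

*(i) Every cluster point of $(x^s)$ is a stationary point of $f$.*

*(ii) If (4.1) holds, every cluster point is a robust stationary point of $f$. This is the case for all $f\in C_\omega$ and all Hölder continuous $f$.*

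*(iii) If $f$ is subanalytic, then $(x^s)$ converges to a robust stationary point of $f$.*

Proof: (i) By (2.1), $x^s\in K_s(f,1/s+2\varepsilon_s)$, and $\varepsilon_s\to0$ by uniform continuity. Suppose a subsequence converges to $x^*$ and $f_k(x^*)<f_l(x^*)$. Then eventually $x^s_k\le\theta_s$ along this subsequence, so $x^*_k=0$.

(ii) The first assertion follows from Lemmas 4.1 and 3.2. If $f\in C_\omega$, then $\varepsilon_s\le C\omega(h_s)=o(1/s)$. If $f$ is Hölder continuous with exponent $\alpha$, then $\varepsilon_s\le C2^{-\alpha s}=o(1/s)$.

(iii) The function is Hölder continuous, so (4.1) holds. By Lemmas 4.1 and 3.3 the sequence has at most one cluster point. Since $S$ is compact, it converges, and the limit is robust by (ii). □

If no modulus is known, we can still treat every continuous function, provided each output may be revised finitely often.

**Corollary 4.3** *There is a rule, independent of $f$, that computes each point of a double sequence $(x^{s,m})$ from finitely many values of $f$ and has the following property. For every continuous $f$ and every $s$, the point $x^{s,m}$ equals a fixed point $x^s$ of $S$ for all large $m$, and all cluster points of $(x^s)$ lie in $R(f)$.*

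Proof: Let $D_m$ consist of the first $m$ points of a dense sequence in $S$. Let $\nu(s,m)$ be the least integer $\nu\ge s$ such that $\|f(x)-f(y)\|\le1/(2s)$ for all $x,y\in D_m$ with $\|x-y\|<2^{1-\nu}$. Let $x^{s,m}$ be the output of stage $s$ on a preassigned triangulation of mesh at most $2^{-\nu(s,m)}$.

The integers $\nu(s,m)$ are nondecreasing in $m$, and they are bounded by uniform continuity. So they are eventually constant. By density, their final value gives $\varepsilon_s\le1/(2s)$. Now apply Lemmas 4.1 and 3.2. □

Two remarks follow from the proofs. First, the values used at stage $s$ may carry errors of size $o(1/s)$, since this preserves the estimates above.

Second, Lemmas 3.2 and 4.1 use little more than Lemma 2.3, so they apply to other refinements. Let $X$ be a polytope, and let each $\Gamma_j\subseteq X\times R^n$ be a finite union of closed polyhedra that meets the graph of every continuous function on $X$. Redefine
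$$K_j(g,\tau)=\{x\in X\mid (x,y)\in\Gamma_j\text{ for some }y\text{ with }\|y-g(x)\|\le\tau/2\}.$$
Lemma 2.3 holds for these sets. Under (4.1), the same proofs show that every neighborhood of every cluster point of $(x^s)$ meets $K_j(f,0)$ for infinitely many $j$. This covers proper equilibria on a product of simplices. It also covers limits of stationary points on any prescribed sequence of nonempty polytopes in $X$.

## 5 The necessity of the assumptions

In this section $n\ge3$. A *procedure* first draws a random seed. At step $k=1,2,\dots$ it queries a point $y^k\in S$, receives the exact value $f(y^k)$, and announces a point $x^k\in S$. Queries and announcements are arbitrary functions of the seed and of the answers received so far. We require only that, for each $f$, they are measurable in the seed. The algorithm of Section 4 is a procedure if it repeats its latest output during each stage.

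A procedure *succeeds* on $f$ if, with probability greater than $2/3$, all cluster points of $(x^k)$ lie in $R(f)$. Otherwise it *fails* on $f$.

To defeat a procedure, we lead it toward a robust stationary point of a smooth decoy function. We then remove that point by changing the function where the procedure is unlikely to have looked, and we repeat this closer to the boundary.

Write $p=x_1$ and $t=x_3$. A *phase* is a $C^\infty$ real function $\phi$ on $\{x\in S\mid t>0\}$. It defines the continuous function
$$F[\phi]=(t^2\sin\phi,\,-t^2\sin\phi,\,-t^2\cos\phi,\,-2,\dots,-2)^T,$$
whose first three components are zero at $t=0$. Call $\phi$ *clean* if

- (C1) $|\phi|<1$ wherever $p=0$ or $p+t=1$;
- (C2) $0<\phi<1$ wherever $p\le1/5$;
- (C3) $0<\phi<2\pi$ wherever $p\le1/2$.

The phase $\phi^0=2/3-p$ is clean.

**Lemma 5.1** *If $\phi$ satisfies (C1), then every stationary point of $F[\phi]$ has $x_3=\dots=x_n=0$. If $\phi$ is clean, then every robust stationary point of $F[\phi]$ has $x_1>2/5$.*

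Proof: Let $f=F[\phi]$ and let $x$ be stationary. Since $\max(f_1,f_2)\ge0$, we have $x_i=0$ for $i\ge4$. If $x_3>0$, then $f_3\ge|f_1|$ at $x$, which forces $\cos\phi<0$. By (C1), both $x_1$ and $x_2$ are then positive. Hence $f_1=f_2=f_3$, so $\sin\phi=\cos\phi=0$. This is impossible.

Now let $\phi$ be clean, and suppose $x^*\in R(f)$ has $x_1^*\le2/5$. Then $x^*_2\ge3/5$. So there is a $\theta$-robust point $x$ with $\theta<1/5$ and $x_1<1/2<x_2$. Since $x_2>\theta$, the component $f_2(x)$ is maximal, and $\sin\phi(x)\le0$. By (C2), $x_1>1/5>\theta$, so $f_1(x)$ is maximal too. Thus $\sin\phi(x)=0$ and $\cos\phi(x)=1$, contrary to (C3). □

Fix a nonincreasing $C^\infty$ function $\sigma:R\to[0,1]$ that equals $1$ on $(-\infty,0]$, equals $0$ on $[1,\infty)$, and has $\sigma(1/2)=1/2$.

**Lemma 5.2** *Suppose a procedure succeeds on all $C^\infty$ functions. Let $m\ge1$ and $0<\delta\le1/10$, and let $\phi$ be a clean phase equal to $\phi^0$ for $t\le\delta$. Then there are $\gamma\in(0,\delta/4)$, $k\ge m$, and a clean phase $\phi^+$ equal to $\phi$ outside $\{\gamma<t<\delta\}$, with the following property. For every phase $\psi$ equal to $\phi^+$ on $\{t\ge\gamma\}$, the run on $F[\psi]$ satisfies*
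$$P(x_1^k<2/5)\ge1/2.$$

Proof: *The decoy.* Put
$$\kappa(t)=\sigma(2t/\delta-1),\qquad z(x)=2/3-\kappa(t)/3-p,\qquad J_0=(-1/20,1/20).$$
Let $q$ be a $C^\infty$ function on $R$ that vanishes outside $J_0$ and has $|q|,|q'|\le1/20$. The function $u+q(u)$ is strictly increasing and has a unique zero, which lies in $J_0$. Define
$$H(u,p)=u+\sigma(10p-5)\,q(u),\qquad \lambda_q=\phi-\phi^0+H(z,p).$$
We have
$$H(2/3-p,\,p)=2/3-p,\tag{5.1}$$
because either $p\ge3/5$ or $2/3-p>1/15$. Thus $\lambda_q=\phi$ for $t\ge\delta$, and $\lambda_q=H(z,p)$ for $t\le\delta$. The function $F[\lambda_q]$ is $C^\infty$ on $S$. Its value at $x$ depends on $q$ only through $q(z(x))$.

If $t\le\delta$ and either $p=0$ or $p+t=1$, then $\lambda_q=z$ and $|z|\le2/3$. So $\lambda_q$ satisfies (C1). If $0<t\le\delta/2$ and $p>0.39$, then $\lambda_q=1/3-p\in(-1,0)$. There the first component of $F[\lambda_q]$ is smaller than the second, so no such point is $\theta$-robust for $\theta\le0.39$. With Lemma 5.1 this gives
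$$R(F[\lambda_q])\subseteq\{x\mid x_1\le0.39\}.\tag{5.2}$$

*Hiding the zero.* We choose $q$ so that the zero $z^*$ of $u+q(u)$ satisfies, in the run on $F[\lambda_q]$,
$$P\big(z(y^r)=z^*\text{ for some }r\big)\le1/12.\tag{5.3}$$
Starting from $q_0=0$ and $J_0$, we construct functions $q_i$ and nested open intervals $J_i$ such that $J_i$ contains the zero of $u+q_i(u)$. Let $G_i$ be the event that $z(y^r)\notin J_r$ for $r=1,\dots,i$, in the run on $F[\lambda_{q_i}]$. On $G_i$, none of the first $i$ answers involves values of $q_i$ in $J_i$. By induction over the queries, changing $q_i$ inside $J_i$ changes neither the event $G_i$ nor the query $y^{i+1}$ on this event.

The finite measure $\mu_i(A)=P(G_i\cap\{z(y^{i+1})\in A\})$ has at most countably many atoms. Take a $C^\infty$ bump that is supported in $J_i$ and positive at the current zero. Adding small multiples of it to $q_i$ moves the zero through an interval. We can therefore choose $q_{i+1}$ in this way so that

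- the $C^{i+1}$ norm of $q_{i+1}-q_i$ is at most $2^{-i-1}/20$, and
- the new zero lies in $J_i$ and is not an atom of $\mu_i$.

Choose an open interval $J_{i+1}$ around the new zero, with closure in $J_i$ and $\mu_i(J_{i+1})\le2^{-i-1}/12$. Then $G_{i+1}\subseteq G_i$ and $P(G_i\setminus G_{i+1})\le2^{-i-1}/12$.

The limit $q$ of the $q_i$ is $C^\infty$, satisfies the required bounds, and equals $q_i$ outside $J_i$. The zero $z^*$ lies in every $J_i$. The event $\bigcap_iG_i$ has probability at least $11/12$, and on it no query has $z(y^r)=z^*$. This proves (5.3).

*Removing the decoy.* The procedure succeeds on $F[\lambda_q]$. By (5.2) there is a $k\ge m$ with $P(x^k_1<2/5)>2/3$ in this run. As $\gamma$ decreases to zero, the sets
$$E_\gamma=\{0<t<2\gamma\}\cup\{|z-z^*|<\gamma\}\cup\{1/2<p<1/2+\gamma\}$$
decrease to $\{z=z^*\}$. By (5.3) we can fix $\gamma<\delta/4$ such that, with probability at least $5/6$, none of $y^1,\dots,y^k$ lies in $E_\gamma$. Put
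$$z^+=\frac23-\frac{\kappa(t)}3\big(1-\sigma(t/\gamma-1)\big)-p,\qquad \alpha=\sigma\Big(\frac12+\frac{z^+-z^*}{\gamma}\Big),$$
$$\phi^+=\phi-\phi^0+H(z^+,p)+2\pi\alpha\,\sigma\Big(\frac{p-1/2}{\gamma}\Big).$$
Since $\gamma<1/40$, the last term vanishes unless $z^+<1/16$ and $p<21/40$. For $t\le\gamma$ or $t\ge\delta$ we have $z^+=2/3-p$, and these two inequalities are incompatible. By (5.1), $\phi^+=\phi$ there.

We check that $\phi^+$ is clean for $t\le\delta$. If $p\le1/5$, then $\phi^+=z^+\in[2/15,2/3]$. If $p+t=1$, then $p\ge9/10$ and $\phi^+=z^+\in[-2/3,0]$. This gives (C1) and (C2). If $p\le1/2$, then $\phi^+=w+2\pi\alpha$, where $w=z^++q(z^+)$. There are three cases.

- If $z^+>z^*$, then $0<w<1$ and $0\le\alpha\le1/2$.
- If $z^+<z^*$, then $-1<w<0$ and $1/2\le\alpha\le1$.
- If $z^+=z^*$, then $\phi^+=\pi$.

In each case (C3) holds.

At a point outside $E_\gamma$ with $t>0$, we have $z^+=z$ and $\phi^+-\lambda_q\in\{0,2\pi\}$. So for every $\psi$ as in the statement, $F[\psi]=F[\lambda_q]$ outside $E_\gamma$. The two runs agree through step $k$ with probability at least $5/6$. Hence $P(x_1^k<2/5)\ge2/3-1/6=1/2$ in the run on $F[\psi]$. □

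**Theorem 5.3** *Let $n\ge3$. For every procedure there is a modulus $\omega_0$ with the following property. If a modulus $\omega$ is not $O(\omega_0)$ at zero, then the procedure fails on some everywhere differentiable $f\in C_\omega$. In particular, no procedure succeeds on all differentiable functions.*

Proof: We may assume that the procedure succeeds on all $C^\infty$ functions, since these belong to every $C_\omega$.

Start with $\Phi_1=\{\phi^0\}$ and $\delta_1=1/10$. Suppose $\Phi_m$ is a finite set of clean phases, all equal to $\phi^0$ for $t\le\delta_m$. In round $m$, apply Lemma 5.2 with $m$ and $\delta_m$ to each $\phi\in\Phi_m$. Let $\delta_{m+1}$ be the least of the resulting numbers $\gamma$. Let $\Phi_{m+1}$ consist of $\Phi_m$ and all the resulting phases $\phi^+$.

The finitely many differences $D=F[\phi^+]-F[\phi]$ of round $m$ are $C^\infty$, vanish outside $\{\delta_{m+1}<t<\delta_m\}$, and satisfy $\|D\|\le2\delta_m^2$. Put $a_m=4\delta_m^2$. We can choose $r_m\in(0,1)$, strictly decreasing to zero, so that each of these differences satisfies
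$$\|D(x)-D(y)\|\le a_m\min\{1,\|x-y\|/r_m\}.\tag{5.4}$$
Since $\sum a_m<\infty$, the function
$$\omega_0(r)=\sum_{m\ge1}a_m\min\{1,r/r_{m+1}\}$$
is a modulus.

Suppose $\omega$ is not $O(\omega_0)$, and let $M=\{m\mid\omega(r_m)\ge a_m\}$. If $m\notin M$ and $r_{m+1}\le r\le r_m$, then $\omega(r)<a_m\le\omega_0(r)$. So $M$ is infinite.

Put $\phi_1=\phi^0$. For $m\in M$ let $\phi_{m+1}$ be the phase $\phi_m^+$ of round $m$, and for $m\notin M$ let $\phi_{m+1}=\phi_m$. There is a clean phase $\psi$ that equals $\phi_m$ on $\{t\ge\delta_m\}$ for every $m$. Let
$$f=F[\psi]=F[\phi^0]+\sum_{m\in M}D_m,\qquad D_m=F[\phi_{m+1}]-F[\phi_m].$$
For $m\in M$, concavity and monotonicity of $\omega$ bound the right side of (5.4) by $\omega(\|x-y\|)$. At each point at most one $D_m$ is nonzero. So the sum has modulus $2\omega$, and $f\in C_\omega$. The function $f$ is $C^\infty$ where $t>0$. It is also differentiable at $t=0$, because $\|f(x)-F[\phi^0](x)\|\le2t^2$.

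For each $m\in M$, Lemma 5.2 gives a $k_m\ge m$ with $P(x_1^{k_m}<2/5)\ge1/2$ in the run on $f$. By Fatou's lemma, infinitely many of these events occur with probability at least $1/2$. In that case some cluster point has $x_1\le2/5$, and it is not robust by Lemma 5.1. So the procedure fails on $f$.

For the last assertion, take $\omega=\sqrt{\omega_0}$. □

**Corollary 5.4** *Let $n\ge3$ and let $\Omega$ be any family of moduli. There is a procedure that succeeds on every function in $\bigcup_{\omega\in\Omega}C_\omega$ if and only if there is a modulus $\omega_0$ such that $\omega=O(\omega_0)$ for each $\omega\in\Omega$. In that case the algorithm of Section 4 for $\omega_0$ is such a procedure.*

Proof: Necessity is Theorem 5.3. If $\omega=O(\omega_0)$, then $C_\omega\subseteq C_{\omega_0}$, so sufficiency follows from Theorem 4.2(ii). □

We now turn to convergence of the whole sequence.

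**Theorem 5.5** *Let $n\ge3$. There is no procedure that, for every $C^\infty$ function $f$, converges to a point of $R(f)$ with probability greater than $2/3$.*

Proof: Suppose there is one. We choose numbers $\eta_i>0$ and $1=\delta_1>\delta_2>\dots>0$ recursively, and put
$$g_m(t)=\sum_{i=1}^m(-1)^i\eta_i\,t^{-i}e^{-1/t}\sigma(t/\delta_i),\qquad f^m=(g_m(t),-g_m(t),-1,\dots,-1)^T,$$
with $g_m(0)=0$. Once $\delta_m$ is known, take $\eta_m$ so small that the $m$-th term has $C^m$ norm at most $2^{-m}$ on $[0,1]$.

For small $t>0$ the last term dominates, so $g_m(t)$ has sign $(-1)^m$. A $\theta$-robust point of $f^m$ has $0<x_i\le\theta$ for $i\ge3$. For small $\theta$ it therefore has $x_2\le\theta$ if $m$ is even, and $x_1\le\theta$ if $m$ is odd. Hence $R(f^m)=\{v_m\}$, where $v_m=e(1)$ for even $m$ and $v_m=e(2)$ for odd $m$.

We can thus choose $k_m\ge m$, and then $\delta_{m+1}<\delta_m$, so that the following event $A_m$ has probability greater than $2/3$: in the run on $f^m$, we have $\|x^{k_m}-v_m\|<1/3$ and none of the first $k_m$ queries has $0<t<\delta_{m+1}$.

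The limit $f$ of the $f^m$ is $C^\infty$ and equals $f^m$ outside $\{0<t<\delta_{m+1}\}$. So on $A_m$ the runs on $f$ and $f^m$ agree through step $k_m$. Each event $A_m\cap A_{m+1}$ has probability greater than $1/3$. With probability at least $1/3$, infinitely many of them occur, and then the run on $f$ does not converge. This is a contradiction. □

The restriction $n\ge3$ is needed in both theorems. For $n=2$, evaluate $f_1-f_2$ along a dense sequence of interior points. Announce $e(1)$ while all values are positive, and $e(2)$ while all are negative. Stop at a zero, and bisect if two signs differ. This converges to a robust stationary point for every continuous $f$.

## 6 Examples

We compare the sieve with the algorithm of [18] on a family of quadratic functions. Let $n=3$, $0<c<1$ and $\varepsilon>0$, and put
$$f(x)=\big(c-x_1,\ \ x_1-c,\ \ \varepsilon x_2x_3-(c-x_1)^2\big)^T.\tag{6.1}$$

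Let $x$ be stationary. If $x_1>c$, then $f_1<f_2$ forces $x_1=0$, which is absurd. If $x_1<c$, then $f_2<f_1$ forces $x_2=0$. Then $f_3<f_1$ forces $x_3=0$, so $x_1=1$, which is again absurd. Hence $x_1=c$, and maximality of $f_1=0$ gives $x_2x_3=0$. The stationary points are therefore
$$a=(c,1-c,0)^T,\qquad b=(c,0,1-c)^T.$$

For small $\theta$, a $\theta$-robust point near $a$ must have $f_1=f_2\ge f_3$. But $f_1=f_2$ gives $f_3=\varepsilon x_2x_3>0=f_1$. So $a$ is not robust, and $R(f)=\{b\}$. By Theorem 4.2 the sieve converges to $b$.

**Proposition 6.1** *For every starting point and every grid size of the P-triangulation of $S^2$ in [18], there are $c$ and $\varepsilon$ such that (6.1) satisfies the nondegeneracy assumption of [18] and the algorithm of [18] generates a sequence converging to $a$.*

Proof: We use two properties of the $k$-th layer $G^d(k,k+1)$ of the triangulation [18, Definition 3.2]. First, it has $O(k)$ vertices, since it consists of a bounded number of pieces whose vertices are indexed by two nonnegative integers bounded by $d$ and $(k+1)d$. Second, for $k\ge1$ each of its vertices has a coordinate at most $2^{1-k}$. Indeed, the vertex is a convex combination of points in the faces $F(k,I)$ and $F(k+1,I)$ of [18]. On both faces, the coordinates outside the largest set of the chain $I$ sum to at most $2^{1-k}$.

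By the first property and the Borel–Cantelli lemma, almost every $c\in(0,1)$ satisfies $|c-y_1|\ge k^{-3}$ for all vertices $y$ of layer $k$ and all large $k$. Fix such a $c$ that is not the first coordinate of any vertex. By the second property, for large $k$ each vertex of layer $k$ has $y_1\le c/2$ or $y_2y_3\le2^{1-k}$. Hence
$$\frac{(c-y_1)^2}{y_2y_3}\ge\min\{c^2/4,\ 2^{k-1}k^{-6}\}.$$
The quotient therefore has a positive infimum over all vertices. Choose $\varepsilon>0$ below this infimum. By avoiding countably many values of $\varepsilon$, we also make the three components of $f$ distinct at every vertex.

The piecewise linear approximation $\bar f$ now satisfies, throughout the interior of $S$,
$$\bar f_3<0\le\max(\bar f_1,\bar f_2),\qquad \bar f_1=-\bar f_2=c-x_1.$$
For $n=3$, a violation of the nondegeneracy assumption requires either a tie between components of $f$ at a vertex, or a point where all three components of $\bar f$ agree. Neither occurs. The absence of the latter also means that the algorithm does not terminate. So it generates a $2^{-k}$-robust point $x^k$ of $\bar f$ for every $k$ [18, Lemma 4.2].

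Since $\bar f_3$ is never maximal, $x^k_3\le2^{-k}$. If $x_1^k>c$, then $x_1^k\le2^{-k}$. If $x_1^k<c$, then $x_2^k\le2^{-k}$, and so $x_1^k\ge1-2^{1-k}$. Both cases are impossible for large $k$. Thus $x_1^k=c$ eventually, and $x^k\to a$. □

In this example the mesh along the boundary is of order $1/k$ while $\theta=2^{-k}$. For subanalytic functions, a much finer mesh makes the cluster points robust. The argument follows the passage from approximate to nearby solutions used for games in [6, 7].

**Proposition 6.2** *Let $f$ be continuous and subanalytic, and let $x^k$ be $2^{-k}$-robust for a function $g^k$. Suppose that*
$$\|g^k(x^k)-f(x^k)\|\big/(\min_ix^k_i)^q\to0\qquad\text{for every }q>0.$$
*Then all cluster points of $(x^k)$ lie in $R(f)$.*

Proof: Let $x^*\in S\setminus R(f)$. Choose $\theta\in(0,1)$ and a closed cube centered at $x^*$ whose intersection $V$ with $S$ contains no $\theta$-robust point of $f$. The function
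$$u(x)=\max_{i,l}\min\{f_l(x)-f_i(x),\ x_i-\theta x_l\}$$
is continuous, subanalytic and nonnegative. On $V$ it can vanish only where $\min_ix_i=0$. The Łojasiewicz inequality gives $u(x)\ge c_0(\min_ix_i)^q$ on $V$, for some $c_0,q>0$. If $2^{-k}\le\theta$, then $u(x^k)\le2\|g^k(x^k)-f(x^k)\|$. So $x^k\notin V$ for large $k$. □

For instance, one may apply the pivoting algorithm of Talman and Yamamoto [16] to the polytope $A(2^{-k})$ of [18], with mesh at most $2^{-k^2}$. Stationary points on this polytope are $2^{-k}$-robust, and their coordinates are at least a constant times $2^{-k(n-1)}$. Since $f$ is Hölder continuous, Proposition 6.2 applies. This repair concerns cluster points for subanalytic functions only. Theorem 4.2 gives a single limit for those functions, and robust cluster points on all of $C_\omega$.
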